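# Few Losers, Almost Stable: The Least Core of Large Committees under Monotone Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A committee is core-stable if no group of voters can use its proportional share of the seats to elect a set that all its members prefer. Berker et al. proved that, for approval ballots and $m=k+1$ candidates, some $k$-committee is core-stable even with the Droop quota. We extend this theorem to arbitrary monotone preferences over sets and to any number of candidates, with an error term that vanishes at $m=k+1$. Writing $\lambda=m-k-1$, we show that for every $\eta>0$ there is a $k$-committee against which each deviation $T$ is supported by at most a $(1+\eta)(|T|+\lambda/\eta)/m$ fraction of the voters. Hence the sizewise-least-core value is at most $2\sqrt{\lambda/m}$. For $\lambda\ge1$ and $\lambda/m\to0$, this is optimal up to a factor $2+o(1)$, already for weighted coverage utilities. We also show that, as $k\to\infty$, the best quota achievable for all monotone preferences is asymptotic to the Droop quota if and only if $m/k\to1$.

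## 1 Introduction

Many collective choices keep most of the available options. A city closes a few of its bus lines, or a library cancels a few of its subscriptions. These are committee elections in which the number of seats $k$ is close to the number of candidates $m$. Approval ballots can describe them poorly. Two bus lines may be substitutes, so that a rider minds only if both close, or they may be useful only together.

*Core stability* (Aziz et al., 2017) makes sense for any preferences over sets. It requires that no set $T$ is strictly preferred to the committee by a $|T|/k$ fraction of the voters. *Droop core stability* is stronger and allows at most a $|T|/(k+1)$ fraction. Berker et al. (2025) measure how close the core is to being empty by the *sizewise-least-core value*. This is the excess support, beyond $|T|/k$, of the strongest deviation from the best committee.

Their theorem on large committees concerns approval ballots with $m=k+1$. It says that the Droop core is non-empty and that the worst-case value is $-1/(k(k+1))$. We ask what remains true when the only assumption is that adding candidates never hurts a voter. A second loser already causes trouble.

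**Example 1 (running example).** Take candidates $1,\dots,6$, committee size $k=4$, and the slates

$$T_0=\{4,5,6\},\quad T_1=\{2,3,6\},\quad T_2=\{1,3,5\},\quad T_3=\{1,2,4\}.$$

Voter $i\in\mathbb Z_4$ ranks them $T_i\prec T_{i+1}\prec T_{i+2}\prec T_{i+3}$. She judges a set by the best slate it contains, and sets containing no slate are worst.

Any two slates together have five candidates, so a committee contains at most one slate. If it contains $T_j$, then three of the four voters prefer $T_{j+1}$ and can afford its three seats. If it contains none, everyone prefers $T_0$. Thus the core is empty.

We show that such failures are always small when there are few losers, and we determine their order of magnitude.

### 1.1 Core Stability beyond Approval Ballots

For approval ballots, existence is settled. Becker, Greger, and Peters (2026) proved that the Droop core is non-empty for all $m$ and $k$. For richer preferences, the core has long been known to be empty in some elections (Fain et al., 2018; Cheng et al., 2020).

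For monotone preferences, Jiang, Munagala, and Wang (2020) showed that multiplying the quota by $32$ restores existence, and that no factor below $2$ suffices in general. Song and Nguyen (2026) obtained the factor $6.24$. These guarantees do not improve when there are few losers. A factor-$c$ guarantee also says nothing about deviations with more than $k/c$ candidates.

The case of a single loser is special. There, the proportional veto theorem of Moulin (1981) yields the Droop core for all monotone preferences. J. Peters (2023) describes a related connection between the veto core and proportionality for solid coalitions. With two losers, the veto argument leaves an excess of about $1/4$, however large the committee is (Section 5).

Our proofs use the deviation functions of Berker et al. Comparing a committee with a quantile of a lottery is an idea of Jiang et al., who build on the stable lotteries of Cheng et al. Charikar et al. (2025) and Song, Nguyen, and Lin (2026) also build committees by sampling from an equilibrium lottery. Our main new tool is a potential function on the set of *unelected* candidates. It controls how far a union of deviations can grow while still leaving enough losers.

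### 1.2 Our Contributions

Let $\lambda=m-k-1$. Let $\mu(m,k)$ be the worst-case sizewise-least-core value for monotone preferences. Let $\alpha(m,k)$ be the smallest multiple of the Droop quota that can always be achieved for them.

In Section 3 we prove lower bounds using weighted coverage utilities. In Section 4 we prove our main result, Theorem 2, which gives $\mu(m,k)\le2\sqrt{\lambda/m}$ for all $m>k$. The same framework gives a purely multiplicative guarantee when $m\ge2e(m-k)$ (Theorem 3). Its factor is below $6.24$ once $m\ge15(m-k)$, and it tends to $1$ as $m/k\to1$.

| Setting | Worst-case least-core value | Multiple of the Droop quota |
|---|---|---|
| Approval, $\lambda=0$ (Berker et al.) or any $\lambda$ (Becker et al.) | $-\frac1{k(k+1)}$ | $1$ |
| Monotone, $\lambda=0$ (Corollary 1, or via Moulin) | $-\frac1{k(k+1)}$ | $1$ |
| Monotone, $\lambda\ge1$, $\lambda/m\to0$: upper bounds | $2\sqrt{\lambda/m}$ | $1+O\left(\frac{\log\log(m/\lambda)}{\log(m/\lambda)}\right)$ |
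| Monotone, $\lambda\ge1$, $\lambda/m\to0$: lower bounds | $(1-o(1))\sqrt{\lambda/m}$ | $1+(1-o(1))\sqrt{\lambda/m}$ |

*Table 1: Stability guarantees. The last two rows are new.*

The improvement lies in the preference domain. For approval ballots, the theorem of Becker et al. remains stronger. Our upper bounds are existence results, and we do not claim efficient algorithms.

## 2 Preliminaries

Let $C$ be a set of $m$ candidates, and let $1\le k<m$. Write $\mathcal M_k$ for the set of $k$-subsets of $C$, called *committees*. Write $\mathcal M_{\le k}$ for the set of non-empty subsets of size at most $k$, called *deviations*. Throughout,

$$d=m-k\qquad\text{and}\qquad\lambda=d-1 .$$

A *monotone profile* consists of a set $N$ of $n$ voters. Each voter $i$ has a complete and transitive relation $\succeq_i$ on $2^C$ such that $Y\subseteq Z$ implies $Z\succeq_iY$. The *support* of $T$ against $W$ is

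$$s(W,T)=\frac1n\,\bigl|\{i\in N:T\succ_iW\}\bigr| .$$

Approval preferences are the special case given by utilities $|A_i\cap Y|$. A *weighted coverage utility* has the form $u(Y)=\sum_{X:\,X\cap Y\ne\emptyset}\omega(X)$, with a weight $\omega(X)\ge0$ for each $X\subseteq C$. Such utilities are monotone and submodular.

**Definition 1 (core).** A committee $W$ is *core-stable* if $s(W,T)<|T|/k$ for all $T\in\mathcal M_{\le k}$. It is *Droop core-stable* if $s(W,T)\le|T|/(k+1)$ for all such $T$.

**Definition 2 (worst-case values).** With suprema taken over all monotone profiles with any number of voters, let

$$\mu(m,k)=\sup\ \min_{W\in\mathcal M_k}\ \max_{T\in\mathcal M_{\le k}}\Bigl(s(W,T)-\frac{|T|}k\Bigr),$$

$$\alpha(m,k)=\sup\ \min_{W\in\mathcal M_k}\ \max_{T\in\mathcal M_{\le k}}\frac{(k+1)\,s(W,T)}{|T|}.$$

Restricted to approval profiles, $\mu$ is the value of the mixed-integer program of Berker et al. Their profile of $k+1$ voters who approve distinct singletons shows that

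$$\mu(m,k)\ge-\frac1{k(k+1)}\qquad\text{and}\qquad\alpha(m,k)\ge1. \tag{1}$$

Both quantities are non-decreasing in $m$. To see this, add candidates who affect nobody's preferences. Each committee of the enlarged election is then weakly worse, for all voters, than some committee of the original election. This operation also preserves an empty core.

## 3 From Affine Planes to Lower Bounds

Example 1 works because the complements of its slates are nearly disjoint. The next lemma states this in general and realizes it with coverage utilities.

**Lemma 1.** *Let $B_j\subseteq C$, for $j\in\mathbb Z_R$, be sets of size $b$ with $d\le b<m$. Suppose any two of them share at most $\lambda$ candidates. Then there is a profile of $R$ voters with weighted coverage utilities in which every committee $W$ has a deviation $T$ with*

$$s(W,T)-\frac{|T|}k\ \ge\ \frac{b-d}k-\frac1R .$$

*Proof.* Put $Q=\binom bd+1$. For $i,j\in\mathbb Z_R$, let $r_i(j)\in\{1,\dots,R\}$ be congruent to $j-i+1$ modulo $R$. A $d$-set $X$ lies in at most one $B_j$, so we may define

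$$\omega_i(X)=\begin{cases}Q^{-r_i(j)}&\text{if }X\subseteq B_j,\\ 1&\text{if $X$ lies in no }B_j.\end{cases}$$

Sets of other sizes have weight zero. Let $u_i$ be the resulting coverage utility, and let $\ell_i(Y)=u_i(C)-u_i(Y)$ be the loss of voter $i$ under $Y$.

A committee $W=C\setminus X$ has loss $\omega_i(X)$. The set $T_j=C\setminus B_j$ belongs to $\mathcal M_{\le k}$ and has loss

$$\ell_i(T_j)=(Q-1)\,Q^{-r_i(j)}<Q^{1-r_i(j)}\le1 .$$

If $X$ lies in no $B_j$, every voter strictly prefers $T_0$ to $W$. If $X\subseteq B_j$, then $r_i(j+1)=r_i(j)+1$ for every $i\ne j+1$, so all these voters strictly prefer $T_{j+1}$ to $W$. In both cases the excess is at least $1-\frac1R-\frac{m-b}k=\frac{b-d}k-\frac1R$. ∎

**Theorem 1.** *The following hold already for weighted coverage utilities.*

1. *If $k\ge4$ and $m\ge k+2$, the core can be empty.*
2. *For $\lambda\ge1$, as $\lambda/m\to0$,*
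$$\mu(m,k)\ge(1-o(1))\sqrt{\lambda/m}\qquad\text{and}\qquad\alpha(m,k)\ge1+(1-o(1))\sqrt{\lambda/m}.$$

*Proof.* For part 1 it suffices to treat $m=k+2$. By Lemma 1, we need $R\ge k$ triples that pairwise share at most one candidate. For $m=6$, take the complements of the slates in Example 1. For $m\ge7$, take the $m$ translates of $\{0,1,3\}$ in $\mathbb Z_m$. Two translates share at most one point, because $\pm1,\pm2,\pm3$ are distinct modulo $m$.

For part 2, let $p$ be the largest prime with $\lambda p^2\le m$. By the prime number theorem, $p=(1-o(1))\sqrt{m/\lambda}$. Place $\lambda$ candidates at each point of $\mathbb F_p^2$, and leave the other candidates unplaced. For each of the $R=p^2$ non-vertical lines, take the set of the $b=\lambda p$ candidates on it.

Two lines share at most one point. So Lemma 1 gives every committee a deviation $T$ with excess at least

$$v=\frac{\lambda(p-2)}m-\frac1{p^2}=(1-o(1))\sqrt{\lambda/m}.$$

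Once $v\ge0$, this deviation also satisfies $s(W,T)\ge|T|/k+v\ge(1+v)|T|/(k+1)$. Hence $\alpha(m,k)\ge1+v$. ∎

## 4 Upper Bounds Using Fixed Points

Our strategy is to defend against a lottery over deviations. A fixed point then makes that lottery the one that the defending committees themselves provoke.

Fix a monotone profile and $\eta>0$. For a lottery $\pi\in\Delta(\mathcal M_{\le k})$, put

$$\tau=\frac{\mathbb E_{T\sim\pi}|T|}m>0\qquad\text{and}\qquad\theta=(1+\eta)\tau .$$

Voter $i$ is *content* with a set $Y\subseteq C$ if $\pi(\{T:T\succ_iY\})\le\theta$. Let $N_\pi(Y)$ be the set of voters who are not content with $Y$. By monotonicity, $N_\pi(Y)$ can only shrink as $Y$ grows.

The first lemma says that it is enough to control the voters who are not content.

**Lemma 2.** *Let $\psi:\mathcal M_{\le k}\to\mathbb R_{\ge0}$. Call a committee $W$ good for $\pi$ if*

$$\frac1n\bigl|\{i\in N_\pi(W):T\succ_iW\}\bigr|\le\psi(T)\qquad\text{for all }T\in\mathcal M_{\le k}.$$

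*Suppose every lottery with $\theta<1$ has a good committee. Then some committee $W$ satisfies*

$$s(W,T)\le(1+\eta)\frac{|T|}m+\psi(T)\qquad\text{for all }T\in\mathcal M_{\le k}.$$

*Proof.* Suppose not. Then there is a deviation function $D:\mathcal M_k\to\mathcal M_{\le k}$ with

$$s(W,D(W))>(1+\eta)\frac{|D(W)|}m+\psi(D(W))\qquad\text{for all }W\in\mathcal M_k. \tag{2}$$

For $q\in\Delta(\mathcal M_k)$, let $\pi_q$ be the law of $D(W)$ when $W\sim q$. Let $\Gamma(q)$ be the set of distributions supported on committees that are good for $\pi_q$. This set is convex. It is non-empty by assumption if $\theta<1$, and because all voters are content if $\theta\ge1$.

The graph of $\Gamma$ is closed. Indeed, let $q_t\to q$ and $q_t'\to q'$ with $q'_t\in\Gamma(q_t)$, and suppose $q'(W)>0$. For large $t$, the committee $W$ is good for $\pi_{q_t}$. Failing to be content is a strict inequality between continuous functions of the lottery, so $N_{\pi_q}(W)\subseteq N_{\pi_{q_t}}(W)$ for large $t$. Thus $W$ is good for $\pi_q$.

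Kakutani's fixed-point theorem now gives $q\in\Gamma(q)$. Put $\pi=\pi_q$. We claim that every voter $i$ satisfies

$$\Pr_{W\sim q}\bigl[\,i\text{ is content with }W\text{ and }D(W)\succ_iW\,\bigr]\le\theta. \tag{3}$$

This is trivial if she is content with no committee. Otherwise, let $W_i$ be a least preferred committee among those she is content with. The event in (3) implies $D(W)\succ_iW_i$. That event has probability $\pi(\{T:T\succ_iW_i\})\le\theta$, which proves the claim.

Now average (3) over the voters. Since $q$ is supported on good committees, we obtain

$$\mathbb E_{W\sim q}\,s(W,D(W))\le\theta+\mathbb E_{W\sim q}\,\psi(D(W)).$$

Because $\theta=(1+\eta)\,\mathbb E_{W\sim q}|D(W)|/m$, this contradicts (2). ∎

We will build good committees by electing whole deviations. For a set $U$ of candidates not yet elected, write

$$\delta(U)=\frac{|N_\pi(C\setminus U)|}n .$$

**Lemma 3.** *If $\theta<1$, then $\mathbb E_{T\sim\pi}\,\delta(U\setminus T)\le(1-\theta)\,\delta(U)$ for all $U\subseteq C$.*

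*Proof.* Fix a voter $i$, and list the support of $\pi$ as $T_1\succeq_iT_2\succeq_i\cdots$. Let $h$ be the least index with $\pi(\{T_1,\dots,T_h\})\ge\theta$. For $j\le h$, the deviations she strictly prefers to $T_j$ have total probability below $\theta$, so she is content with every superset of $T_j$.

Thus electing $T\sim\pi$ makes her content with probability at least $\theta$. Voters who were already content remain so. ∎

**Large committees.** We would like to elect deviations until $\delta$ is small, while keeping more than $\lambda$ candidates unelected. The difficulty is that a single deviation may remove almost all of $U$. In Example 1, no second slate fits once the first is elected. The next lemma bounds the cost of this obstruction, however many deviations are elected along the way.

**Lemma 4.** *If $\theta<1$, there is a set $U\subseteq C$ with $|U|>\lambda$ and*

$$\delta(U)\le\frac{\lambda\theta}{(\theta-\tau)\,m}.$$

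*Proof.* Call $U$ *admissible* if $|U|>\lambda$. We may assume that $\delta(U)>0$ for every admissible $U$, since otherwise we are done. Define

$$\Phi(U)=\mathbb E_{T\sim\pi}\max\{|U\setminus T|,\lambda\}-(1-\theta)|U| .$$

The set $C$ is admissible, and $\Phi(C)\ge(1-\tau)m-(1-\theta)m=(\theta-\tau)m$.

Fix an admissible $U$ that maximizes the ratio $\rho=\Phi(U)/\delta(U)$. Since $\delta(C)\le1$, we have $\rho\ge(\theta-\tau)m>0$. As $\delta(U)=\Phi(U)/\rho$, it suffices to prove that $\Phi(U)\le\lambda\theta$.

Let $\mathcal E=\{T:|U\setminus T|>\lambda\}$ be the set of deviations that still fit. Put

$$p=1-\pi(\mathcal E),\qquad w_c=\pi(\{T\in\mathcal E:c\notin T\})-(1-\theta)\quad\text{for }c\in U .$$

For $V\subseteq U$, bound $\max\{|V\setminus T|,\lambda\}$ from below by $|V\setminus T|$ when $T\in\mathcal E$, and by $\lambda$ otherwise. This gives

$$\Phi(V)\ge\sum_{c\in V}w_c+\lambda p,\qquad\text{with equality for }V=U. \tag{4}$$

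Apply (4) to $V=U\setminus T$. For $c\in U$, the event that $T\in\mathcal E$ and $c\in U\setminus T$ has probability $1-\theta+w_c$. Therefore

$$\begin{aligned}\sum_{T\in\mathcal E}\pi(T)\,\Phi(U\setminus T)&\ge\sum_{c\in U}w_c(1-\theta+w_c)+\lambda p(1-p)\\&=(1-\theta)\,\Phi(U)+\sum_{c\in U}w_c^2+\lambda p(\theta-p).\end{aligned}$$

On the other hand, $U\setminus T$ is admissible for every $T\in\mathcal E$. The maximality of $\rho$ and Lemma 3 give

$$\sum_{T\in\mathcal E}\pi(T)\,\Phi(U\setminus T)\le\rho\sum_{T\in\mathcal E}\pi(T)\,\delta(U\setminus T)\le\rho(1-\theta)\,\delta(U)=(1-\theta)\,\Phi(U).$$

Comparing the two bounds, we get

$$\sum_{c\in U}w_c^2\le\lambda p(p-\theta). \tag{5}$$

*Case 1: $p\le\theta$.* By (5), every $w_c$ is zero. By (4), $\Phi(U)=\lambda p\le\lambda\theta$.

*Case 2: $p>\theta$.* Every $c\in U$ has $w_c\le\pi(\mathcal E)-(1-\theta)=\theta-p<0$. Since $|U|>\lambda$, (4) gives

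$$\Phi(U)\le|U|(\theta-p)+\lambda p\le\lambda(\theta-p)+\lambda p=\lambda\theta. \qquad ∎$$

**Theorem 2 (main theorem).** *For all $m>k\ge1$, every monotone profile, and every $\eta>0$, there is a $k$-committee $W$ with*

$$s(W,T)\le\frac{1+\eta}m\Bigl(|T|+\frac{m-k-1}\eta\Bigr)\qquad\text{for all }T\in\mathcal M_{\le k}.$$

*Proof.* Let $\pi$ be a lottery with $\theta<1$, and take $U$ from Lemma 4. Since $|U|\ge\lambda+1=m-k$, we can extend $C\setminus U$ to a $k$-committee $W$. Then

$$\frac{|N_\pi(W)|}n\le\delta(U)\le\frac{\lambda\theta}{(\theta-\tau)m}=\frac{(1+\eta)\lambda}{\eta m}.$$

So $W$ is good for $\pi$ with the constant function $\psi=(1+\eta)\lambda/(\eta m)$. Lemma 2 completes the proof. ∎

**Corollary 1.** *If $m=k+1$, every monotone profile has a Droop core-stable committee, and $\mu(m,k)=-1/(k(k+1))$. If $m\ge k+2$, then*

$$\mu(m,k)\le2\sqrt{\lambda/m}.$$

*The latter bound is tight up to a factor $2+o(1)$ as $\lambda/m\to0$.*

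*Proof.* Let $\lambda=0$. There are finitely many committees, so one of them satisfies Theorem 2 for a sequence of values $\eta\to0$. It has $s(W,T)\le|T|/(k+1)$ for all $T$. Its excess is at most $-|T|/(k(k+1))$, and (1) gives the exact value.

Let $\lambda\ge1$, and take $\eta=\sqrt{\lambda/k}$. By Theorem 2, a deviation of size $t$ has excess at most $(1+\eta)(t+\lambda/\eta)/m-t/k$. This expression is affine in $t$. Its values at $t=0$ and $t=k$ are

$$\frac{\lambda+\sqrt{\lambda k}}m\qquad\text{and}\qquad\frac{2\sqrt{\lambda k}-1}m .$$

Both are at most $2\sqrt{\lambda/m}$, because $\lambda,k\le m$. Tightness follows from Theorem 1. ∎

Together with Theorem 1, this locates the boundary of exact stability. For $k\ge4$, the core is non-empty for all monotone profiles if and only if $m=k+1$.

Theorem 2 also has a dual form, which extends the certificates of Berker et al. from approval ballots to all monotone preferences.

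**Corollary 2.** *For every $\eta>0$ and every $D:\mathcal M_k\to\mathcal M_{\le k}$, there is a distribution $q\in\Delta(\mathcal M_k)$ such that every monotone preference $\succeq$ satisfies*

$$\Pr_{W\sim q}[D(W)\succ W]\le\frac{1+\eta}m\Bigl(\mathbb E_{W\sim q}|D(W)|+\frac\lambda\eta\Bigr).$$

*Proof.* Consider the finite zero-sum game in which the maximizer picks $\succeq$, the minimizer picks $W$, and the payoff is

$$\mathbf 1[D(W)\succ W]-\frac{1+\eta}m\Bigl(|D(W)|+\frac\lambda\eta\Bigr).$$

A rational mixed strategy of the maximizer is a profile, so by Theorem 2 it has a response with payoff at most zero. By continuity, the same holds for every mixed strategy. The minimax theorem supplies $q$. ∎

**Small deviations.** When $\lambda\ge1$, the additive term in Theorem 2 can dominate for small $T$. To remove it, we stop electing deviations earlier and spend the remaining seats on the voters who are not content. We use the following published result.

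**Fact** (Jiang, Munagala, and Wang, 2020, Theorem 1). *For every monotone profile with $n'$ voters and every real $K>0$, there is a set $Y\subseteq C$ with $|Y|\le K$ such that each non-empty $T\subseteq C$ is strictly preferred to $Y$ by fewer than $32|T|n'/K$ voters.*

**Theorem 3.** *Suppose $L=\ln\frac m{2(m-k)}\ge1$. Then every monotone profile has a $k$-committee $W$ with*

$$s(W,T)\le\Bigl(1+\frac{2\ln(64L)}L\Bigr)\frac{|T|}m\qquad\text{for all }T\in\mathcal M_{\le k}.$$

*In particular, $\alpha(m,k)\le1+2\ln(64L)/L$.*

*Proof.* Put $\eta=\ln(64L)/L$ and $\psi(T)=\eta|T|/m$. By Lemma 2, it suffices to find a good committee for each lottery $\pi$ with $\theta<1$.

Let $r$ be Poisson with mean $L/\tau$. Draw $r$ deviations independently from $\pi$, and let $U$ be the set of candidates in none of them. The numbers $y_c=\Pr_{T\sim\pi}[c\in T]$ have average $\tau$. So Jensen's inequality gives

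$$\mathbb E|U|=\sum_{c\in C}e^{-Ly_c/\tau}\ge me^{-L}=2d .$$

Applying Lemma 3 once for each draw gives

$$\mathbb E\,\delta(U)\le\mathbb E(1-\theta)^r=e^{-L(1+\eta)}=\frac{2d}{64Lm}.$$

Define $K(U)=32m\,\delta(U)/\eta$. Then $\mathbb E\,K(U)\le d/(\eta L)\le d$. Hence some outcome $U$ satisfies $|U|-K(U)\ge d$, and we fix such an outcome.

If $\delta(U)=0$, let $Y=\emptyset$. Otherwise, obtain $Y$ by applying the Fact to the voters in $N_\pi(C\setminus U)$, with budget $K(U)$. In both cases,

$$|(C\setminus U)\cup Y|\le m-|U|+K(U)\le k,$$

so we can extend this set to a $k$-committee $W$.

A voter in $N_\pi(W)$ who strictly prefers $T$ to $W$ belongs to $N_\pi(C\setminus U)$ and strictly prefers $T$ to $Y$. If $\delta(U)=0$, there is no such voter. Otherwise, these voters form at most a $32|T|\,\delta(U)/K(U)=\psi(T)$ fraction of $N$. Thus $W$ is good for $\pi$. ∎

**Corollary 3.** *Along any sequence of pairs $m>k$ with $k\to\infty$, we have $\alpha(m,k)\to1$ if and only if $m/k\to1$.*

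*Proof.* If $m/k\to1$, then $L\to\infty$. Theorem 3 and (1) give $\alpha(m,k)\to1$.

Otherwise, pass to a subsequence with $m\ge(1+c)k$ for some $c>0$. Fix a sufficiently small $\varepsilon\in(0,c)$, and let $m'=k+1+\lfloor\varepsilon k\rfloor$. For large $k$ we have $m'\le m$. Monotonicity in $m$ and Theorem 1 then give $\alpha(m,k)\ge\alpha(m',k)\ge1+\sqrt\varepsilon/3$. ∎

## 5 Relationship to the Proportional Veto Core

Moulin (1981) proved the following for strict rankings over a finite set $A$ of alternatives. There is an alternative $a$ such that, for every non-empty $B\subseteq A$, at most a $1-|B|/|A|$ fraction of the voters rank all of $B$ above $a$.

Apply this with $A=\mathcal M_k$, breaking ties arbitrarily. A voter who strictly prefers $T$ to $W$ also strictly prefers every committee containing $T$. So some committee $W$ satisfies

$$s(W,T)\le1-\binom{m-|T|}d\Big/\binom md\qquad\text{for all }T\in\mathcal M_{\le k}. \tag{6}$$

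For $d=1$, the right-hand side is $|T|/(k+1)$. The first part of Corollary 1 is therefore also a direct consequence of Moulin's theorem.

For $d\ge2$, the two approaches differ. The bound (6) gives $d/m$ for a single candidate, whereas Theorem 3 gives $(1+o(1))/m$ whenever $d=o(m)$. For $d=2$ and $|T|\approx m/2$, the bound (6) permits an excess of about $1/4$, whereas Corollary 1 permits at most $2/\sqrt m$.

Aziz, Guo, and Lederer (2026) extend the veto core to committees in a different direction, based on rankings of individual candidates.

## 6 Conclusion & Future Directions

Under monotone preferences, one loser allows exact Droop stability. With $\lambda\ge1$ further losers and $\lambda=o(m)$, the unavoidable excess support has order $\sqrt{\lambda/m}$.

Two quantitative gaps remain. The leading constant of $\mu$ lies between $1$ and $2$, and we have not determined it. The upper and lower bounds on $\alpha-1$ in Table 1 are much further apart, and it is open whether $\alpha=1+O(\sqrt{\lambda/m})$. Finally, our empty-core examples with two losers use non-additive utilities. We do not know whether additive utilities always admit a core-stable committee when $m=k+2$.
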